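# Removing the Factorial from Uncapacitated Choice-Based Pricing: Algorithms and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the simulation-based, uncapacitated choice-based pricing problem (CPP) with $J$ products and $M$ simulated customers. Price coefficients are negative and may vary across both customers and products, prices lie in nonnegative intervals, and ties favor the supplier. The Breakpoint Exact Algorithm (BEA) of Haering et al. (2023) solves this problem in time $O(J!\,M^J\log M)$. We determine how far this can be improved as $J$ grows, up to a constant factor in the exponent and under standard hypotheses.

We solve the CPP exactly in time $O\big(J^2(J+\log M)\binom{M+J}{J}\big)$, which for $M\ge J^2$ moves the factorial into the denominator. Under the Exponential Time Hypothesis (ETH), a fixed power of this binomial coefficient is necessary, whether customers outnumber products or the reverse. We then obtain a fraction $1-\varepsilon$ of the optimal simulated revenue in time $(1/\varepsilon)^{O(J)}M\log^2(2M)$. Under Gap-ETH, time $(1/\varepsilon)^{\Omega(J)}$ is necessary for every sufficiently small $\varepsilon$. Two unconditional examples limit the enumeration of local maxima and of price orderings.

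**Keywords:** discrete choice models, optimal pricing, exact algorithms, approximation schemes, lower bounds

## 1 Introduction

A supplier of substitutable products has to set their prices jointly. When demand follows a mixed logit or another advanced random utility model, the expected revenue generally has neither a closed form nor a concave shape. Paneque et al. (2021) replace it by an average over $R$ draws for each of $N$ individuals. This gives a deterministic problem with $M=NR$ simulated customers, which we call the choice-based pricing problem (CPP).

Haering et al. (2023) solve the CPP with the Breakpoint Exact Algorithm (BEA). For each of the $J!$ orderings of the $J$ prices, the BEA fixes the prices from the cheapest upward at points where a customer changes their choice. It takes time $O(J!\,M^J\log M)$. In their experiments it is very fast for one or two prices and does not terminate for four. For larger $J$ they propose spatial Branch and Bound, run to a relative optimality tolerance, and suggest restricting the BEA to some of the orderings. Haering et al. (2025) add capacities, valid inequalities and a heuristic.

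For finite mixtures of logit, van de Geer & den Boer (2022) and Pham & Mai (2026) give approximation algorithms whose running times are exponential in the number of customer segments. They target markets with few segments.

When all price coefficients are equal, the CPP becomes unit-demand envy-free pricing with unlimited supply. Guruswami et al. (2005) prove APX-hardness, and Chalermsook et al. (2013) prove subexponential-time hardness of approximation for related pricing problems. Hartline & Koltun (2005) give an approximation scheme for fixed $J$. It uses a geometric price grid whose size is polylogarithmic in $M$, with an exponent that grows with $J$. Bui et al. (2024) solve network pricing with a fixed number of tolls by enumerating demand vectors. With equal coefficients, that idea already leaves only $\binom{M+J}{J}$ candidates. Both techniques use the fact that a customer values money equally across products. This fails in the parking model studied by Haering et al. (2023).

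Matching markets without that property were studied by Demange & Gale (1985), who show that equilibrium prices form a lattice. Alaei et al. (2016) express its extreme points through those of smaller markets.

To our knowledge, these works leave open how the complexity of the CPP depends on $J$, both for exact solutions and for a given tolerance. We prove the following bounds, stated here without polynomial factors.

| Task | Our algorithm | Our lower bound |
|---|---|---|
| Exact solution | $\binom{M+J}{J}$ | $\binom{M+J}{J}^{\gamma}$, under ETH |
| Relative tolerance $\varepsilon$ | $(1/\varepsilon)^{O(J)}$ | $(1/\varepsilon)^{\gamma J}$ for small $\varepsilon$, under Gap-ETH |

Here $\gamma>0$ is an absolute constant. The algorithms allow arbitrary negative price coefficients, and the lower bounds hold when all coefficients equal $-1$. The first lower bound holds separately along each family $M=\alpha J^\nu$ or $J=\alpha M^\nu$, for positive integers $\alpha,\nu$. When $M\ge J$, it holds even if the ordering of the prices is known.

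Section 2 defines the problem, and Section 3 derives the structure of its solutions. Sections 4 and 5 give the two algorithms. Section 6 proves the conditional lower bounds, Section 7 gives two unconditional examples, and Section 8 concludes.

## 2 Problem definition

The products are $j=1,\dots,J$ and the simulated customers are $n=1,\dots,M$. Alternative $0$ is the opt-out, with price $0$ and utility $c_{0n}$. At price $x$, product $j$ has utility

$$U_{jn}(x)=c_{jn}+\beta_{jn}x,\qquad \beta_{jn}<0.$$

A price vector $p$ is *feasible* if $p^L\le p\le p^U$, where $0\le p^L\le p^U$. A product outside the choice set of $n$ is represented by $c_{jn}<c_{0n}$.

Each customer chooses an alternative of maximum utility. As in Haering et al. (2023), ties go to the most expensive alternative. Remaining ties go to the smallest index. The revenue $\Pi(p)$ is the sum of the payments, and the CPP asks for a feasible vector attaining the maximum revenue $\mathrm{OPT}$. The tie rule makes $\Pi$ upper semicontinuous, so the optimal set is nonempty and compact.

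The *breakpoint* of product $j$ against a utility level $u$ is

$$\bar p_{jn}(u)=\frac{u-c_{jn}}{\beta_{jn}}.$$

Thus $U_{jn}(x)\ge u$ if and only if $x\le\bar p_{jn}(u)$.

We often use the following *substitution property*: a customer keeps their choice when other products become more expensive or are withdrawn.

The running times of our algorithms count arithmetic operations. For rational data all numbers have polynomial length, because each computed price arises from an input number or a grid point through polynomially many of the affine maps $U_{jn}$ and $\bar p_{jn}$.

## 3 Problem properties

The BEA describes a solution by an ordering of the products and one customer per product. We show that an unordered set of customers and an unordered set of products are enough.

### 3.1 Square submarkets

At any feasible prices, customer $n$ obtains utility at least

$$o_n=\max\Big\{c_{0n},\ \max_j U_{jn}(p_j^U)\Big\}.$$

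A *square submarket* is a pair $(S,T)$ of a set of customers and a set of products with $|S|=|T|$. Its options are the products in $T$ and an outside option of utility $o_n$. For $p\in\mathbb R^T$, let $D_n(p)$ be the set of options of maximum utility for $n$.

We say that $p$ *clears* $(S,T)$ if some bijection $\mu:S\to T$ has $\mu(n)\in D_n(p)$ for all $n\in S$. The submarket is *clearable* if such a $p$ exists. The empty submarket is clearable. A nonempty set $A\subseteq T$ is *captive* at $p$ if at least $|A|$ customers $n\in S$ have $D_n(p)\subseteq A$.

The next proposition is a version of results of Demange & Gale (1985) and Alaei et al. (2016, Theorems 2 and 4). We prove it in the form we need. Step 2 is a perturbation argument in the style of Alkan et al. (1991).

**Proposition 3.1.** *A clearable submarket $(S,T)$ has a coordinatewise greatest clearing vector $P(S,T)$. This is the only clearing vector without a captive set. For every $j\in T$,*

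$$P_j(S,T)=\max_n\ \bar p_{jn}\Big(\max\Big\{o_n,\ \max_{i\in T-j}U_{in}\big(P_i(S-n,T-j)\big)\Big\}\Big),\tag{1}$$

*where $n$ ranges over the customers in $S$ for which $(S-n,T-j)$ is clearable.*

*Proof.* **Step 1.** Let $p,q\in\mathbb R^T$ and $A=\{i:q_i>p_i\}$. Suppose that at $q$ customer $n$ weakly prefers some product of $A$ to every option outside $A$. Passing to $p$ makes that product strictly cheaper and makes no option outside $A$ cheaper. Hence $D_n(p)\subseteq A$. In particular, if $q$ clears and $A\ne\emptyset$, then $A$ is captive at $p$.

**Step 2.** Suppose that $p$ clears and $A$ is captive at $p$. The customers with $D_n(p)\subseteq A$ are matched into $A$, so there are exactly $|A|$ of them. Rematch them to $A$ along edges $j\in D_n(p)$ so as to minimize the sum of $\log|\beta_{jn}|$.

Exponentiating an optimal dual solution of this assignment problem gives positive numbers $d_j,\lambda_n$ with $|\beta_{jn}|d_j\ge\lambda_n$ on all these edges, and equality on the matching. Raise each $p_j$, $j\in A$, by $\tau d_j$. A rematched customer loses $\tau\lambda_n$ on their own product and at least as much on every other option in $D_n(p)$. The other customers are matched outside $A$. For small $\tau>0$, the new vector therefore clears.

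**Step 3.** The set of clearing vectors is closed and bounded above, since $p_j\le\max_n\bar p_{jn}(o_n)$. It thus has an element of maximum coordinate sum. By Step 2 this element has no captive set. By Step 1, a clearing vector without a captive set dominates every clearing vector. This proves the first two claims.

**Step 4.** Let $p=P(S,T)$, and let $n$ be matched to $j$. The restriction of $p$ clears $(S-n,T-j)$, so it is at most $P(S-n,T-j)$. Hence $U_{jn}(p_j)$ is at least the argument of $\bar p_{jn}$ in (1). This gives "$\le$".

Conversely, take any $n$ admitted in (1). Extend $P(S-n,T-j)$ to a vector $q$ by setting $q_j$ equal to the term of $n$ in (1). Suppose that $q_j>p_j$, and let $A=\{i:q_i>p_i\}$, which contains $j$. At $q$, customer $n$ weakly prefers $j$ to all options. Each customer matched to $A-j$ in the smaller submarket weakly prefers their product to all options other than $j$. By Step 1, these $|A|$ customers make $A$ captive at $p$, a contradiction. $\square$

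### 3.2 Marginal customers

Call a feasible vector $p$ *saturated* if every feasible $q\ge p$ with $q\ne p$ in some neighborhood of $p$ has $\Pi(q)<\Pi(p)$. An optimal solution of maximum coordinate sum is saturated, as is every strict local maximum.

**Proposition 3.2.** *Let $p$ be saturated and $T=\{j:p_j<p_j^U\}$. There are an enumeration $j_1,\dots,j_t$ of $T$ and distinct customers $n_1,\dots,n_t$ such that, for each $k$:*

*(a) customer $n_k$ buys $j_k$ and is indifferent between it and an alternative outside $\{j_k,\dots,j_t\}$;*

*(b) the restriction of $p$ to $T_k=\{j_1,\dots,j_k\}$ equals $P(S_k,T_k)$, where $S_k=\{n_1,\dots,n_k\}$.*

*Proof.* Suppose that $j_1,\dots,j_{k-1}$ have been chosen and that the set $A$ of remaining products of $T$ is nonempty. Assume that no buyer of a product in $A$ is indifferent between it and an alternative outside $A$. Slightly raise the price of a cheapest product in $A$. Its buyers still buy within $A$, so they pay no less, and all other customers keep their choices. This contradicts saturation. We can therefore choose $j_k$ and $n_k$ as in (a). The customers are distinct because they buy distinct products.

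The matching $n_l\mapsto j_l$ shows that the restriction of $p$ clears $(S_k,T_k)$. Let $A\subseteq T_k$ be nonempty, and let $l$ be the least index with $j_l\in A$. The alternative given by (a) for $n_l$ is a product of $T_k\setminus A$, the opt-out, or a product at its upper bound. In the last two cases the utility of $n_l$ equals $o_{n_l}$. In every case $D_{n_l}\not\subseteq A$.

The same holds for the $k-|A|$ customers matched outside $A$. Thus $A$ is not captive, and Proposition 3.1 gives (b). $\square$

## 4 Submarket exact algorithm (SEA)

Recurrence (1) computes the prices of all square submarkets in order of size, much as Laplace expansion computes all minors of a matrix. The last price is found by sorting breakpoints, as in the innermost level of the BEA.

**Algorithm 1: Submarket exact algorithm (SEA)**

1. Take $p^U$ as the incumbent.
2. For $k=0,\dots,\min\{M,J\}-1$ and each square submarket $(S,T)$ of size $k$:
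   - If $k>0$, evaluate (1). If the result is undefined or does not clear $(S,T)$, record the submarket as not clearable and skip it. Otherwise store $P(S,T)$.
   - Let $p$ equal $P(S,T)$ on $T$ and $p^U$ elsewhere.
   - For each $j\notin T$, consider the $M$ vectors obtained by replacing $p_j$ with a customer's breakpoint against their best other alternative. Update the incumbent with the best feasible one.
3. Return the incumbent.

**Theorem 4.1.** *The SEA solves the CPP in time $O\big(J^2(J+\log M)\binom{M+J}{J}\big)$.*

*Proof.* By induction and Proposition 3.1, the algorithm identifies the clearable submarkets and computes their greatest clearing vectors. Apply Proposition 3.2 to a saturated optimal solution. If $t=0$, that solution is $p^U$. Otherwise it is examined for the submarket $(S_{t-1},T_{t-1})$, the product $j_t$ and the customer $n_t$.

There are $\sum_k\binom Mk\binom Jk=\binom{M+J}{J}$ square submarkets. Evaluating (1) and testing for a perfect matching take $O(J^3)$ operations for each of them.

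The number of triples $(S,T,j)$ with $j\notin T$ is at most

$$J\sum_k\binom Mk\binom{J-1}{k}=\frac{J^2}{M+J}\binom{M+J}{J}.$$

For one triple, we find each customer's best other alternative and sort the breakpoints in time $O(M(J+\log M))$. At price $x$, customers with a larger breakpoint pay $x$. Those with a smaller one pay for their other alternative, and those with breakpoint $x$ pay the larger of the two prices. Prefix sums give all $M$ revenues in time $O(M)$. $\square$

For $M\ge J^2$ we have $\binom{M+J}{J}\le eM^J/J!$. The bound then improves on that of the BEA by a factor of order at least $(J!)^2/J^3$, although its order in $M$ for fixed $J$ is the same. For $M=J$, the SEA takes time $O(J^34^J)$, while the BEA visits $J!$ orderings.

## 5 Sweep and merge algorithm (SMA)

We now allow a relative tolerance $0<\varepsilon\le1/2$. The algorithm works upward through the price scales, fixing prices at quantiles of breakpoints. Remembering the scale of every product would bring the factorial back. We avoid this by merging partial solutions in which each product earns about the same amount. By the substitution property, their coordinatewise maximum preserves these earnings.

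### 5.1 Levels, blocks and profiles

Let $k=\lceil6/\varepsilon\rceil$ and fix an optimal solution $p^*$. Assume for now that we know $V$ with $V\le\mathrm{OPT}<2V$. Define

$$\delta=\frac{V}{kJ},\qquad t_\ell=\frac{V}{kM}\Big(1+\frac1k\Big)^\ell .$$

*Level* $\ell\ge0$ is the interval $(t_\ell,t_{\ell+1}]$. Group the levels into consecutive *strips* of $k^2$ levels. The endpoints of a strip have ratio at least $2^k$, so $O(\log 2M)$ strips cover $(t_0,2V]$. We keep only these strips.

We use the shifting technique of Hochbaum & Maass (1985). For $\theta\in\{0,\dots,k-1\}$, delete the strips whose index is $\theta$ modulo $k$. The maximal runs of remaining strips are the *blocks* $I_b=(a_b,h_b]$, $b=1,\dots,B$. Each block has fewer than $k^3$ levels, and $a_{b+1}\ge kh_b$. Set $h_0=0$.

Let $F_b=\{j:p_j^*\in I_b\}$, and let $\Pi_b^*$ be the revenue of these products at $p^*$. No payment exceeds $2V$, and payments of at most $t_0$ sum to at most $V/k$. For some $\theta$, the deleted strips carry revenue at most $\mathrm{OPT}/k$. For this $\theta$,

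$$\sum_b\Pi_b^*\ge(1-2/k)\,\mathrm{OPT}.\tag{2}$$

For a feasible $q$ with $q_j\in I_b$, let $\rho_j(q)$ be the revenue of product $j$ when all products priced above $h_b$ are withdrawn. Set $\rho_j(q)=0$ if $q_j$ lies in no block. The *$b$-profile* of $q$ and its value are

$$r_j^b(q)=\begin{cases}\lceil\rho_j(q)/\delta\rceil&\text{if }q_j\le h_b,\\0&\text{otherwise,}\end{cases}\qquad\Phi_b(q)=\delta\sum_jr_j^b(q).$$

**Proposition 5.1.**

*(a) Every feasible $q$ satisfies $\Phi_b(q)\le\frac{k}{k-1}\Pi(q)+V/k$.*

*(b) If $q$ is the coordinatewise maximum of finitely many feasible vectors with the same $b$-profile $r$, then $q$ is feasible and $r^b(q)\ge r$.*

*Proof.* (a) A customer contributes to $\rho_j(q)$ for at most one product per block. Let $j$ be the most expensive such product. The customer's actual choice is $j$ or a more expensive product. Their total contribution is at most $q_j(1+k^{-1}+k^{-2}+\cdots)$, which is at most $k/(k-1)$ times their payment. Rounding adds at most $J\delta=V/k$.

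(b) The feasible set is a box, so it contains $q$. For each $j$, one of the given vectors $q'\le q$ has $q'_j=q_j$. The substitution property gives $\rho_j(q)\ge\rho_j(q')$. $\square$

### 5.2 Sweeping a block

An *instruction* for block $b$ selects some products. It assigns to each selected product $j$ a level $\ell(j)$ of the block and an integer quota $y_j\ge0$, with $\sum_jy_j\le2k^4J$.

**Algorithm 2: Sweep of a feasible vector $q$ under an instruction**

For each level $\ell$ used by the instruction, in increasing order:

1. For each $n$, let $u_n$ be the best utility among the opt-out and the products currently priced at most $t_\ell$. Let $W$ be the set of all customers.
2. For each $j$ with $\ell(j)=\ell$, in order of index:
   - Let $x$ be the $\lceil y_j\delta/t_\ell\rceil$-th largest of the numbers $\bar p_{jn}(u_n)$, $n\in W$. Take $x=+\infty$ if $y_j=0$, and abort if $W$ is too small.
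   - Set $q_j\leftarrow\min\{q_j,t_{\ell+1},x\}$, and abort if $q_j<p_j^L$.
   - Remove from $W$ every $n$ with $\bar p_{jn}(u_n)\ge q_j$.

A sweep that does not abort returns a feasible vector.

**Proposition 5.2.** *Let $q\ge p^*$ be feasible. Some instruction for block $b$ turns $q$ into a feasible $q'\ge p^*$ with*

$$\Phi_b(q')\ge\Phi_{b-1}(q)+\frac{k}{k+1}\Pi_b^*-\delta|F_b|.$$

*Proof.* Select the products in $F_b$, and let $\ell(j)$ be the level of $p_j^*$. We choose the quotas during the sweep and check their sum afterward.

When $j$ is reached at level $\ell$, let $Z_j=\{n\in W:\bar p_{jn}(u_n)\ge p_j^*\}$ and set $y_j=\lfloor|Z_j|t_\ell/\delta\rfloor$. Then $x$ exists and $x\ge p_j^*$. The current vector thus stays at or above $p^*$, and the sweep does not abort. This step removes only customers of $Z_j$, and it removes at least

$$y_j\delta/t_\ell>|Z_j|-\delta/t_\ell\tag{3}$$

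of them.

Products processed at level $\ell$ or later always have prices above $t_\ell$. Hence $u_n$ is also the best utility among the alternatives priced at most $t_\ell$ in the final vector $q'$. A customer removed at level $\ell$ obtains at least $u_n$ from a product priced in $(t_\ell,t_{\ell+1}]$. By the tie rule, this customer pays more than $t_\ell$ at $q'$, whether or not the products above $h_b$ are withdrawn.

It follows that $\delta\sum_{j:\ell(j)=\ell}y_j\le\Pi(q')<2V$. The quotas sum to at most $2kJ$ per level, so the instruction is valid.

Now consider a buyer $n$ of $j\in F_b$ at $p^*$. Current prices are at least $p^*$, so $U_{jn}(p_j^*)\ge u_n$. When $j$ is reached, this customer either has already been removed at level $\ell=\ell(j)$ or belongs to $Z_j$. By (3), all but at most $\delta/t_\ell$ buyers of $j$ are removed at that level.

When the products above $h_b$ are withdrawn, each removed buyer pays more than $t_\ell\ge\frac{k}{k+1}p_j^*$ for a product priced in $I_b$. Different products have disjoint sets of buyers at $p^*$, so

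$$\sum_{j:\,q'_j\in I_b}\rho_j(q')\ge\frac{k}{k+1}\Pi_b^*-\delta|F_b|.$$

Finally, the products in $F_b$ are priced above $h_{b-1}$ in both $q$ and $q'$. The two vectors therefore have the same $(b-1)$-profile, and the claim follows. $\square$

### 5.3 The algorithm

It remains to estimate $\mathrm{OPT}$. For each pair $(j,n)$, let $x_{jn}$ be the smaller of $p_j^U$ and the breakpoint of $j$ against the best other alternative of $n$ at $p^U$. Let $V_0$ be the largest $x_{jn}$ that is at least $p_j^L$, or $0$ if there is none.

No payment at feasible prices exceeds $V_0$. Pricing $j$ at $x_{jn}$ and the other products at their upper bounds makes $n$ pay at least $x_{jn}$. Thus $V_0\le\mathrm{OPT}\le MV_0$, and we may assume $V_0>0$.

**Algorithm 3: Sweep and merge algorithm (SMA)**

1. For each $V=2^iV_0$ with $0\le i\le\log_2M$, and each $\theta\in\{0,\dots,k-1\}$, set $\mathcal Q_0=\{p^U\}$. Then, for $b=1,\dots,B$:
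   - Sweep every vector in $\mathcal Q_{b-1}$ under every instruction for block $b$.
   - Discard the results whose $b$-profile sums to more than $(4k+1)J$.
   - Group the remaining results by $b$-profile. Let $\mathcal Q_b$ contain the coordinatewise maximum of each group.
2. Return a vector of greatest revenue among all the sets $\mathcal Q_B$.

**Theorem 5.3.** *For $0<\varepsilon\le1/2$, the SMA returns feasible prices with revenue at least $(1-\varepsilon)\mathrm{OPT}$ in time $(1/\varepsilon)^{O(J)}M\log^2(2M)$.*

*Proof.* Consider a run in which $V\le\mathrm{OPT}<2V$ and (2) holds. Proposition 5.1(a) gives $\Phi_b\le4V+V/k=(4k+1)J\delta$, so no result is discarded.

Start from $p^U\ge p^*$, and apply Proposition 5.2 and Proposition 5.1(b) to each block in turn. Merging preserves the inequality $q\ge p^*$. The sets $F_b$ are disjoint, so we reach $q\in\mathcal Q_B$ with

$$\Phi_B(q)\ge\frac{k}{k+1}\Big(1-\frac2k\Big)\mathrm{OPT}-J\delta\ge\Big(1-\frac4k\Big)\mathrm{OPT}.$$

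Proposition 5.1(a) then gives $\Pi(q)\ge(1-1/k)(1-5/k)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}$.

For a positive integer $c$, the number of nonnegative integer vectors of length $J$ with sum at most $cJ$ is $\binom{cJ+J}{J}\le(e(c+1))^J$. Hence $|\mathcal Q_b|\le(e(4k+2))^J$, and a block has at most $k^{3J}(e(2k^4+1))^J$ instructions. The product of these bounds is $(O(k))^{8J}$.

With linear-time selection, a sweep and its profile take $O(J^2M)$ operations. There are $O(k\log^2(2M))$ triples $(V,\theta,b)$. $\square$

The bound depends neither on the price range nor on the sizes of the price coefficients.

## 6 Conditional lower bounds

We use two hypotheses on 3-CNF formulas with $m$ clauses.

- **ETH**, in the form given by the sparsification lemma (Impagliazzo et al., 2001). For some $c>0$, satisfiability cannot be decided in time $O(2^{cm})$.
- **Gap-ETH** (Dinur, 2016; Manurangsi & Raghavendra, 2017). For some $c,\xi>0$, no algorithm running in time $O(2^{cm})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\xi m$ clauses.

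From now on, all constructed instances have $\beta_{jn}=-1$ and $c_{0n}=0$. We call $c_{jn}$ the *value* of $j$ to $n$, and all unlisted values are $-1$. Both reductions use the standard device of grouping $s$ binary decisions into one decision with $K=2^s$ outcomes; see, for example, Pătraşcu & Williams (2010).

### 6.1 Many customers

Divide the at most $3m$ variables of a formula into $g=\lceil3m/s\rceil$ groups of size $s$, adding dummy variables if needed. Label the assignments of each group by $0,\dots,K-1$.

Create two products $a^+,a^-$ for each group $a$, and one further product $z$. Each product $j\ne z$ has thresholds

$$\tau_j(t)=e_j+\eta t,\qquad t=0,\dots,K-1.$$

We choose $e_j$ and $\eta>0$ later, so that all thresholds lie in $[1,1+\zeta]$ for some $\zeta<1$. Label $t$ of group $a$ is represented by the prices $\tau_{a^+}(t)$ and $\tau_{a^-}(K-1-t)$.

For each clause and each group $a$ that it meets, create a *gadget* of $3(K-1)$ customers:

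- For $j\in\{a^+,a^-\}$ and $t=1,\dots,K-1$, a *reward customer* values $z$ at $2$ and $j$ at $\tau_j(t)$.
- For $t=0,\dots,K-2$, a *pair customer* values $a^+$ at $\tau_{a^+}(t)$ and $a^-$ at $\tau_{a^-}(K-2-t)$.

For each clause and each choice of labels $(t_a)$ of its groups that violates it, also create a *clause customer*. For each of these groups, this customer values $a^+$ at $\tau_{a^+}(t_a-1)$ and $a^-$ at $\tau_{a^-}(K-2-t_a)$. Values with argument $-1$ are omitted.

There are $2g+1$ products and $M_0\le m(K^3+9(K-1))\le4mK^3$ customers. Let $C$ be the number of clause customers plus $4(K-1)$ times the number of gadgets. Then $C\le2M_0$.

**Proposition 6.1.** *Let $v$ be the minimum number of clauses violated by an assignment.*

*(a) If $v=0$, some vector with $p_z=2$ and all other prices at thresholds has revenue at least $C$.*

*(b) Every $p\ge0$ with $p_z=2-y$ and $y\ge0$ satisfies $\Pi(p)\le C-v+\zeta M_0+6my/\eta$.*

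*Proof.* (a) Use the prices that represent a satisfying assignment. In each gadget, exactly $K-1$ reward customers buy $z$ and pay $2$. The other $K-1$ reward customers and all pair customers pay at least $1$.

The labels of a clause customer differ from the satisfying labels in some group $a$. If the customer's label is larger, they can afford $a^+$. If it is smaller, they can afford $a^-$. Either way they pay at least $1$.

(b) Let $x_j$ be the least $t\in\{0,\dots,K-2\}$ with $p_j\le\tau_j(t)$, or $K-1$ if there is none. Give a reward customer score $2$ if they buy $z$, and $1$ otherwise. Give any other customer score $1$ if they buy a product, and $0$ otherwise. Each payment is at most the score plus $\zeta$.

If the reward customer $(j,t)$ buys $z$, then $y\ge\tau_j(t)-p_j$. This implies $t\le x_j+y/\eta$, which is also trivially true when $x_j=K-1$. The pair customer $t$ buys nothing exactly when $K-1-x_{a^-}\le t\le x_{a^+}-1$. Writing $X_a=x_{a^+}+x_{a^-}$, the score of a gadget for group $a$ is therefore at most

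$$3(K-1)+X_a+\frac{2y}{\eta}-\max\{0,X_a-K+1\}=3(K-1)+\min\{X_a,K-1\}+\frac{2y}{\eta}.$$

Give each group $a$ the label $x_{a^+}$, and consider a clause that this assignment violates. If one of its groups has $X_a<K-1$, the bound for the corresponding gadget is at least one below its maximum. Otherwise $x_{a^-}\ge K-1-x_{a^+}$ for all of its groups, and the clause customer with these labels buys nothing.

Different clauses have different customers, and there are at most $3m$ gadgets. The total score is thus at most $C-v+6my/\eta$. $\square$

### 6.2 Few customers

The textbook reduction (Cormen et al., 2009, Section 34.5.5) turns a formula into an equivalent Subset Sum instance with at most $8m$ positive integers and a target $w^*$, all with $O(m)$ bits. Divide the integers into $g=\lceil8m/s\rceil$ groups of size $s$, padding with zeros. Let $w_{a1},\dots,w_{aK}$ be the subset sums of group $a$. Let $Z$ be $w^*$ plus the sum of all the integers, and set

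$$L=(g+1)^2Z+1,\qquad v_{at}=aL+\big(g-a+\tfrac12\big)w_{at}.$$

Create a product $(a,t)$ for each subset sum and one further product $z$. All price intervals are $[0,(g+2)L]$. There are $g+1$ customers:

- Customer $a\le g$ values each of their *own* products $(a,t)$ at $v_{at}$. If $a\ge2$, they also value $(a-1,t)$ at $v_{a-1,t}+w_{a-1,t}$.
- Customer $g+1$ values their own product $z$ at $(g+1)L$, and values $(g,t)$ at $v_{gt}+w_{gt}-w^*$.

The surpluses of successive customers then accumulate the chosen subset sums.

**Proposition 6.2.** *The formula is satisfiable if and only if $\mathrm{OPT}\ge C^*:=L\binom{g+2}{2}+w^*/2$.*

*Proof.* Customer $a$ pays at most $aL+(g+1)Z$, and at most $(a-1)L+(g+1)Z$ if they do not buy an own product. By the choice of $L$, revenue $C^*$ requires every customer to buy an own product.

Suppose then that customer $a\le g$ buys $(a,t_a)$, and put $\Sigma=\sum_aw_{at_a}$. Let $u_a$ be the surplus of customer $a$. Each customer can opt out or buy the previous customer's product, so

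$$u_a\ge\sum_{b<a}w_{bt_b}\quad(a\le g),\qquad u_{g+1}\ge\max\{0,\Sigma-w^*\}.\tag{4}$$

Subtracting the surpluses from the values bounds the revenue by

$$L\binom{g+2}{2}+\frac\Sigma2-\max\{0,\Sigma-w^*\}=C^*-\frac12|\Sigma-w^*|.$$

Thus revenue $C^*$ forces $\Sigma=w^*$.

Conversely, take a selection with $\Sigma=w^*$. Price the selected products and $z$ so that (4) holds with equality, and put all other products at their upper bounds. The selected prices are positive and increase with $a$. Each customer's selected own product has maximum utility, so the tie rule makes them buy it. The revenue is $C^*$. $\square$

### 6.3 Exact solutions

Together, the two reductions cover all proportions of customers to products.

**Proposition 6.3.** *Let $M,J\ge4$, and let a formula have $m\le2^{-10}\log_2\binom{M+J}{J}$ clauses. In time polynomial in $M+J$, one can construct a CPP with exactly $M$ customers and $J$ products whose optimal value determines satisfiability. All price coefficients are $-1$. If $M\ge J$, the price intervals are pairwise disjoint.*

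*Proof.* Let $d=\min\{M,J\}$, $D=\max\{M,J\}$ and $s=\max\{1,\lfloor\frac14\log_2(D/d)\rfloor\}$. Then

$$\log_2\binom{M+J}{J}\le d\log_2(6D/d)\le11ds,\qquad K^4\le16D/d.$$

In particular, $m\le ds/64$.

If $M\ge J$, use Section 6.1. It needs at most $6m/s+3\le J$ products and at most $4mK^3\le JK^4/16\le M$ customers. Number the products other than $z$ from $1$ to $2g$, and set

$$\zeta=\frac1{2M_0},\qquad\eta=\frac{\zeta}{2gK},\qquad e_j=1+\eta K(j-1).$$

Restrict $p_j$ to $[\tau_j(0),\tau_j(K-1)]$ and fix $p_z=2$. These intervals are disjoint. By Proposition 6.1, $\mathrm{OPT}\ge C$ if the formula is satisfiable, and $\mathrm{OPT}\le C-1/2$ otherwise.

If $M<J$, use Section 6.2. Here $g\le M/8+1$ and $K\le2J/M$. The construction needs $g+1\le M$ customers and $gK+1\le J/4+2J/M+1\le J$ products.

In both cases, pad with customers who want nothing and with products that nobody wants. Fix the prices of the added products at $3,4,\dots$. $\square$

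**Theorem 6.4.** *Under ETH there is an absolute constant $\gamma>0$ with the following property. For all positive integers $\alpha,\nu$, no algorithm solves the instances with $M=\alpha J^\nu$ in time $\binom{M+J}{J}^\gamma$ times a polynomial in the input length. This remains true if an optimal ordering of the prices is given. The same time bound is also impossible for the instances with $J=\alpha M^\nu$.*

*Proof.* Index either family by $d=\min\{M,J\}$, and put $\Lambda(d)=\log_2\binom{M+J}{J}$. We have $\Lambda(d)\ge d$ and $\Lambda(d+1)-\Lambda(d)=O(\log d)$.

Given a formula, take the least $d\ge4$ with $\Lambda(d)\ge2^{10}m$. For large $m$ we have $\Lambda(d)\le2^{11}m$, and the instance of Proposition 6.3 has size polynomial in $m$. The assumed algorithm would decide satisfiability in time $2^{2^{11}\gamma m}m^{O(1)}$. This contradicts ETH when $\gamma<2^{-11}c$. For $M\ge J$, the disjoint intervals reveal the ordering. $\square$

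### 6.4 Solutions within a tolerance

**Theorem 6.5.** *Under Gap-ETH there are $\gamma,\varepsilon_0>0$ with the following property. For every fixed $0<\varepsilon\le\varepsilon_0$, no algorithm finds prices with revenue at least $(1-\varepsilon)\mathrm{OPT}$ in time $(1/\varepsilon)^{\gamma J}$ times a polynomial in the input length. This holds even if $M\le J/\varepsilon$, all price coefficients are $-1$, and all price intervals are $[0,2]$.*

*Proof.* We may assume that $1/\xi$ is an integer. Use Section 6.1 with

$$s=\big\lfloor\tfrac18\log_2(1/\varepsilon)\big\rfloor,\qquad e_j=1,\qquad\eta=\frac{\xi}{8K^4},\qquad\zeta=\eta K.$$

For small $\varepsilon$ we have $s\ge1$, $K^4\le\varepsilon^{-1/2}$ and $1/\varepsilon\le2^{16s}$. Also $\zeta M_0\le\xi m/2$.

Add $H=6m/\eta$ customers who value only $z$, at $2$. At $p_z=2-y$ they pay $2H-6my/\eta$ in total, which cancels the last term in Proposition 6.1(b). Put $C'=C+2H$. A satisfiable formula gives $\mathrm{OPT}\ge C'$. A formula with $v\ge\xi m$ gives $\mathrm{OPT}\le C'-\xi m/2$.

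The number of customers is $M=M_0+H\le52mK^4/\xi$, and $C'\le2M$. For small enough $\varepsilon_0$,

$$\varepsilon C'\le104m\sqrt\varepsilon/\xi<\xi m/2.$$

The revenue of a $(1-\varepsilon)$-optimal solution therefore distinguishes the two cases.

We have $6m/s\le J\le6m/s+3$. Hence $M/J\le9sK^4/\xi\le1/\varepsilon$, again for small enough $\varepsilon_0$. For fixed $\varepsilon$, the instance has size polynomial in $m$, and $(1/\varepsilon)^{\gamma J}=O(2^{96\gamma m})$. This contradicts Gap-ETH when $\gamma<c/96$. $\square$

The bounds combine as follows. Fix $\alpha$ and $\varepsilon$ with $\min\{\alpha,1/\varepsilon\}\ge1/\varepsilon_0$, and consider instances with $M\le\alpha J$. Under Gap-ETH, the time needed to solve them within tolerance $\varepsilon$ is

$$\min\{\alpha,1/\varepsilon\}^{\Theta(J)}$$

up to polynomial factors. The upper bound follows from Theorems 4.1 and 5.3. The lower bound is Theorem 6.5 with tolerance $\max\{\varepsilon,1/\alpha\}$.

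## 7 Unconditional examples

### 7.1 Number of local maxima

**Proposition 7.1.** *The revenue has at most $\binom{M+J}{J}$ strict local maxima on the feasible set. At most $\binom MJ$ of them lie in its interior, and this second bound is attained for all $M\ge J$.*

*Proof.* By Proposition 3.2, a strict local maximum is determined by a square submarket. For an interior point, this submarket contains all $J$ products. This gives both upper bounds.

For the example, let customer $n$ value product $j$ at $jn$, with all price intervals $[0,MJ+1]$. Given customers $n_1<\dots<n_J$, set $p_j=n_1+\dots+n_j$. Moving from alternative $j-1$ to $j$ changes the utility of $n$ by $n-n_j$. Thus $n_j$ buys $j$ and is indifferent between $j$ and $j-1$, and there are no other ties for the best alternative.

Consider a small nonzero perturbation $\Delta$ of the prices, with $\Delta_0=0$. If $\Delta_j>\Delta_{j-1}$ for some $j$, customer $n_j$ moves down, and the revenue falls by at least $1-O(M\|\Delta\|_\infty)$. Otherwise $\Delta\le0$ and all choices are unchanged. Every product is sold, so the revenue again falls. All $\binom MJ$ vectors are therefore strict local maxima. $\square$

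For $M\ge J^2$, the two binomial coefficients differ by a factor of at most $e^2$. In that range, any method that lists all strict local maxima needs, in the worst case, a constant fraction of the number of square submarkets.

### 7.2 Restricted sets of orderings

Haering et al. (2023) suggest running the BEA on only some orderings. If these are fixed independently of the instance, any constant guarantee requires $2^{\Omega(J\log J)}$ of them.

**Proposition 7.2.** *Let $\mathcal S$ be a set of orderings of $J$ products, and let $0<\alpha\le1$. Suppose that every instance with fewer than $2^J$ customers has feasible prices that respect an ordering in $\mathcal S$ and earn at least $\alpha\,\mathrm{OPT}$. Then $|\mathcal S|\ge\lceil\alpha J/2\rceil!\,/\,2^J$. It suffices to assume this for instances in which all price intervals are $[0,2^J]$.*

*Proof.* For a permutation $\pi$ of $\{1,\dots,J\}$, give product $j$ its own $2^{J-\pi(j)}$ customers, who value it at $2^{\pi(j)}$. Then $M=2^J-1$ and $\mathrm{OPT}=J2^J$.

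Suppose that $p_{\sigma_1}\le\dots\le p_{\sigma_J}$ for an ordering $\sigma$. For $i\ge0$, let

$$A_i=\{j:2^{\pi(j)-i-1}<p_j\le2^{\pi(j)-i}\}.$$

A product in $A_i$ earns at most $2^{J-i}$, and a product in no $A_i$ earns nothing. Within $A_i$, prices strictly increase with $\pi$. Hence $|A_i|$ is at most the length $l$ of a longest increasing subsequence of $\pi(\sigma_1),\dots,\pi(\sigma_J)$, and $\Pi(p)\le2^{J+1}l$.

For every $\pi$, some $\sigma\in\mathcal S$ must thus give $l\ge l_0:=\lceil\alpha J/2\rceil$. For a fixed $\sigma$ and a uniformly random $\pi$, this has probability at most $\binom{J}{l_0}/l_0!\le2^J/l_0!$. A union bound finishes the proof. $\square$

On instances of this size, the SMA reaches any fixed tolerance in time $2^{O(J)}$.

## 8 Conclusions

The enumeration of price orderings in the BEA can be avoided. The uncapacitated CPP can be solved exactly through its $\binom{M+J}{J}$ square submarkets, and within a relative tolerance $\varepsilon$ in time $(1/\varepsilon)^{O(J)}$ times a nearly linear function of $M$. Under ETH and Gap-ETH respectively, only the constant factor in each exponent can be improved, in the ranges covered by Theorems 6.4 and 6.5.

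These are worst-case results for the simulated objective, and we report no numerical experiments. Both algorithms use exponential memory, and the constants of the SMA are too large for direct use. Future work could determine the exact constant in the exponent of $1/\varepsilon$, or use the merging rule of Proposition 5.1 within Branch and Bound. An extension to capacities would need a replacement for the substitution property, since raising one price can then crowd a customer out of another product.

## References

Alaei, S., Jain, K., & Malekian, A. (2016). Competitive equilibria in two-sided matching markets with general utility functions. *Operations Research*, *64*(3), 638–645. Theorem numbers refer to arXiv:1006.4696.

Alkan, A., Demange, G., & Gale, D. (1991). Fair allocation of indivisible goods and criteria of justice. *Econometrica*, *59*(4), 1023–1039.

Bui, Q. M., Carvalho, M., & Neto, J. (2024). Asymmetry in the complexity of the multi-commodity network pricing problem. *Mathematical Programming*.

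Chalermsook, P., Laekhanukit, B., & Nanongkai, D. (2013). Independent set, induced matching, and pricing: Connections and tight (subexponential time) approximation hardnesses. In *Proceedings of FOCS*.

Cormen, T. H., Leiserson, C. E., Rivest, R. L., & Stein, C. (2009). *Introduction to algorithms* (3rd ed.). MIT Press.

Demange, G., & Gale, D. (1985). The strategy structure of two-sided matching markets. *Econometrica*, *53*(4), 873–888.

Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *Electronic Colloquium on Computational Complexity*, TR16-128.

Guruswami, V., Hartline, J. D., Karlin, A. R., Kempe, D., Kenyon, C., & McSherry, F. (2005). On profit-maximizing envy-free pricing. In *Proceedings of SODA*.

Haering, T., Legault, R., Torres, F., & Bierlaire, M. (2025). *Heuristics and exact algorithms for capacitated and uncapacitated choice-based pricing* (Report TRANSP-OR 250508). EPFL.

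Haering, T., Legault, R., Torres, F., Ljubić, I., & Bierlaire, M. (2023). *Exact algorithms for continuous pricing with advanced discrete choice demand models* (Report TRANSP-OR 231211). EPFL.

Hartline, J. D., & Koltun, V. (2005). Near-optimal pricing in near-linear time. In *Proceedings of WADS* (pp. 422–431).

Hochbaum, D. S., & Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, *32*(1), 130–136.

Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, *63*(4), 512–530.

Manurangsi, P., & Raghavendra, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs. In *Proceedings of ICALP*.

Paneque, M. P., Bierlaire, M., Gendron, B., & Azadeh, S. S. (2021). Integrating advanced discrete choice models in mixed integer linear optimization. *Transportation Research Part B: Methodological*, *146*, 26–49.

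Pătraşcu, M., & Williams, R. (2010). On the possibility of faster SAT algorithms. In *Proceedings of SODA*.

Pham, H. G., & Mai, T. (2026). Constrained pricing under finite mixtures of logit. *arXiv preprint arXiv:2602.08119*.

van de Geer, R., & den Boer, A. V. (2022). Price optimization under the finite-mixture logit model. *Management Science*, *68*(10), 7480–7496.
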